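# A short convergence proof for a subgradient algorithm for nonlinear split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Yen, Huyen and Muu for the split feasibility problem $x\in C$, $F(x)\in Q$. Here $C$ is the solution set of a pseudomonotone and paramonotone equilibrium problem, $F$ has smooth quasilinear components, and $Q$ is a product of intervals. If the problem is solvable and the chosen subgradients are bounded, their algorithm converges to an equilibrium that either solves the problem or is stationary for the constraint residual. One inequality and one subsequence cover both outcomes. We assume pseudomonotonicity in both orders of the arguments, as the original proof does implicitly. An example shows that the theorem is false under the one-sided condition printed in the original paper.

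**Keywords** Split feasibility · Equilibrium problem · Subgradient method · Quasilinear function · Paramonotonicity

## 1 Introduction

The split feasibility problem goes back to Censor and Elfving [2], who used it to model inverse problems. It reads

$$\text{Find } x\in C \text{ with } F(x)\in Q, \tag{SFP}$$

where $C\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^m$ are convex and, originally, $F$ is linear. In applications to games, $C$ is known only as the solution set of an equilibrium problem

$$\text{Find } z\in K \text{ with } f(z,u)\ge 0\quad \forall u\in K. \tag{EP}$$

For (EP) alone, Santos and Scheimberg [7] analysed a projected subgradient method with diminishing steps. Linear split problems involving (EP) are treated in [4], and nonlinear maps with explicitly given sets in [8]. Yen, Huyen and Muu [9] allowed both an equilibrium constraint and a quasilinear map $F$, by following each step of [7] with a normalized step that aims at $F(x)\in Q$. The proof of their main result [9, Theorem 2] rests on six lemmas and takes seven steps. It has two parallel branches, the second of which splits again and calls on the first. We know of no other proof.

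This note gives a simpler one. The theorem distinguishes whether or not the step sizes are summable over the set $J$ of iterations with a nonzero feasibility direction. We use this alternative to decide where a single subsequence is drawn from: $J$ if the sum diverges, and the complement of $J$ otherwise. Along that subsequence the direction is always a unit vector or always zero, so no subcases arise. The only tool needed beyond elementary analysis is the nonexpansiveness of the projection. We do not need its variational characterization, the lemma on almost decreasing sequences, or Clarke's formula for the subdifferential of a maximum, all of which are used in [9].

The individual ingredients are known. Telescoping squared distances and passing from one cluster point to the whole sequence is the pattern of [1, 7, 9]. Our two lemmas are condensed forms of estimates in [9], where the feasibility steps are also treated as summable errors in the second case. The test point in Step 2 below adapts a device of Nesterov [6, Lemma 1]. It replaces an argument by contradiction based on [9, Lemma 6(ii)], a ball lemma of the kind used by Kiwiel [5].

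One hypothesis of [9] has to be corrected. Pseudomonotonicity is printed there for one order of the arguments, but the proof applies it in both. We assume both. This cannot simply be dropped, since the statement as printed is false (Example 1).

Section 2 fixes terminology, Sect. 3 contains the algorithm and the proof, and Sect. 4 gives two examples.

## 2 Preliminaries

The metric projection $P_K$ onto a nonempty closed convex set $K\subseteq\mathbb R^n$ is nonexpansive. In particular,

$$\|P_K(x-d)-u\|^2\le\|x-u\|^2-2\langle d,x-u\rangle+\|d\|^2\qquad \forall x,d\in\mathbb R^n,\ u\in K. \tag{1}$$

**Definition 1** A real function $\varphi$ is *quasilinear* on a convex set $U$ if it is quasiconvex and quasiconcave there. Equivalently, on each segment $[x,y]\subseteq U$ all its values lie between $\varphi(x)$ and $\varphi(y)$.

**Definition 2** ([3]) For $\varphi$ Lipschitz near $x$, let

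$$\varphi^0(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{\varphi(y+td)-\varphi(y)}{t},\qquad \partial^0\varphi(x)=\{\xi:\langle\xi,d\rangle\le\varphi^0(x;d)\ \ \forall d\}.$$

A point $x\in K$ is *stationary* for $\varphi$ over $K$ if $0\in\partial^0\varphi(x)+N_K(x)$, where $N_K$ is the normal cone.

Thus $x$ is stationary whenever $\varphi^0(x;d)\ge0$ for all $d$.

## 3 Algorithm and its convergence analysis

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $E$ be the solution set of (EP). The problem is

$$\text{Find } z\in E \text{ with } F(z)\in Q. \tag{NSEP}$$

Its solution set $S$ is supposed nonempty. The remaining assumptions are as follows.

(A1) $Q=Q_1\times\dots\times Q_m$, where the $Q_i\subseteq\mathbb R$ are closed intervals, possibly unbounded.

(A2) Each component $F_i$ of $F$ is quasilinear on an open convex set $U\supseteq K$ (possibly $U=\mathbb R^n$) and continuously differentiable near $K$.

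(A3) For each $x\in K$ we have $f(x,x)=0$. On an open convex set containing $K$, the function $f(x,\cdot)$ is convex and subdifferentiable and $f(\cdot,x)$ is upper semicontinuous.

(A4) (Pseudomonotonicity) $f(x,y)\ge0$ implies $f(y,x)\le0$ whenever $x,y\in K$ and at least one of them lies in $E$.

(A5) (Paramonotonicity) If $z\in E$, $x\in K$ and $f(z,x)=f(x,z)=0$, then $x\in E$.

**Remark 1** In [9], (A4) is printed only for $x\in E$. However, Step 3(i) of the proof there applies it with $y\in E$ and with $x$ a cluster point not yet known to lie in $E$. Our (A4) holds if $f$ is monotone with respect to $E$. It also holds if $f$ is pseudomonotone on $K$, which is the hypothesis of the later paper [10].

We use (A4) and (A5) only through the following consequence, whose second half is assumed directly in [4]:

$$z\in E,\ x\in K\quad\Longrightarrow\quad f(x,z)\le0,\ \text{ with equality only if } x\in E. \tag{2}$$

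Indeed, $f(z,x)\ge0$ gives $f(x,z)\le0$. If $f(x,z)=0$, then (A4) gives $f(z,x)\le0$, so both values vanish and (A5) applies.

For $x\in U$ put

$$p_i(x)=\operatorname{dist}^2(F_i(x),Q_i),\qquad p(x)=\max_i p_i(x),\qquad I(x)=\{i:p_i(x)=p(x)\}.$$

Then $S=\{x\in E:p(x)=0\}$. Near $K$ each $p_i$ is continuously differentiable, with $\nabla p_i=2(F_i-P_{Q_i}\circ F_i)\nabla F_i$, so $p$ is locally Lipschitz there.

**Algorithm 1** ([9]) Choose $x_1\in K$ and numbers $\delta_k>\delta>0$, $\beta_k>0$, $\epsilon_k\ge0$ with

$$\sum_k\frac{\beta_k}{\delta_k}=+\infty,\qquad \sum_k\beta_k^2<+\infty,\qquad \sum_k\frac{\beta_k\epsilon_k}{\delta_k}<+\infty. \tag{3}$$

*Iteration $k$.* Pick an $\epsilon_k$-subgradient $g_k$ of $f(x_k,\cdot)$ at $x_k$, so that

$$\langle g_k,u-x_k\rangle\le f(x_k,u)+\epsilon_k\qquad\forall u\in K, \tag{4}$$

and set

$$\alpha_k=\frac{\beta_k}{\max\{\delta_k,\|g_k\|\}},\qquad y_k=P_K(x_k-\alpha_kg_k).$$

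If $\nabla p_i(y_k)=0$ for all $i\in I(y_k)$, let $\hat h_k=0$. Otherwise let $\hat h_k=h_k/\|h_k\|$ for some nonzero $h_k\in\operatorname{co}\{\nabla p_i(y_k):i\in I(y_k)\}$. Set

$$x_{k+1}=P_K(y_k-\alpha_k\hat h_k).$$

The further condition $\sum_k\epsilon_k<+\infty$ imposed in [9] will not be needed. Since $\alpha_k\|g_k\|\le\beta_k$ and $P_K$ is nonexpansive, we have $\|y_k-x_k\|\le\beta_k\to0$. We write

$$J=\{k:\hat h_k\ne0\},\qquad r_k(u)=\langle\hat h_k,y_k-u\rangle-f(x_k,u).$$

**Lemma 1** *If $u\in U$ and $p(u)\le p(y_k)$, then $\langle\hat h_k,y_k-u\rangle\ge0$.*

*Proof* Let $i\in I(y_k)$. The interval $\{t\in\mathbb R:\operatorname{dist}^2(t,Q_i)\le p(y_k)\}$ contains $F_i(y_k)$ and $F_i(u)$. By quasilinearity it contains every value of $F_i$ on $[y_k,u]$. So $p_i\le p(y_k)=p_i(y_k)$ on this segment, and differentiating at $y_k$ gives $\langle\nabla p_i(y_k),y_k-u\rangle\ge0$. The vector $\hat h_k$ is a nonnegative combination of these gradients. □

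**Lemma 2** *The numbers $A_k=2\alpha_k\epsilon_k+\beta_k^2+\alpha_k^2$ are summable, and for all $u\in K$ and $j<l$,*

$$\|x_l-u\|^2+2\sum_{k=j}^{l-1}\alpha_kr_k(u)\le\|x_j-u\|^2+\sum_{k\ge j}A_k. \tag{5}$$

*Proof* Summability follows from (3) and $\alpha_k\le\beta_k/\delta_k\le\beta_k/\delta$. By (1) and (4),

$$\begin{aligned}
\|y_k-u\|^2&\le\|x_k-u\|^2+2\alpha_k\big(f(x_k,u)+\epsilon_k\big)+\beta_k^2,\\
\|x_{k+1}-u\|^2&\le\|y_k-u\|^2-2\alpha_k\langle\hat h_k,y_k-u\rangle+\alpha_k^2.
\end{aligned}$$

Add these inequalities for $k=j,\dots,l-1$. □

**Theorem 1** *Assume (A1)–(A5), $S\neq\emptyset$, and that $\{g_k\}$ is bounded. Then $\{x_k\}$ converges to a point $x^*\in E$. Moreover:*

(i) *if $\sum_{k\in J}\alpha_k=+\infty$, then $x^*$ solves (NSEP);*

(ii) *if $\sum_{k\in J}\alpha_k<+\infty$, then $\nabla p_i(x^*)=0$ for some $i\in I(x^*)$, and $x^*$ is stationary for $p$ over $K$.*

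*Proof* **Step 1: Choice of a subsequence.** Fix $z\in S$. Then $r_k(z)$ is the sum of

$$a_k=-f(x_k,z)\qquad\text{and}\qquad b_k=\langle\hat h_k,y_k-z\rangle,$$

which are nonnegative by (2) and Lemma 1. So (5), with $u=z$ and $j=1$, shows that $\{x_k\}$ is bounded and $\sum_k\alpha_k(a_k+b_k)<+\infty$.

If $\|g_k\|\le L$ for all $k$, then $\alpha_k\ge(1+L/\delta)^{-1}\beta_k/\delta_k$, whence $\sum_k\alpha_k=+\infty$. Let

$$N=J\ \text{ in case (i)},\qquad N=\mathbb N\setminus J\ \text{ in case (ii)}.$$

In both cases $\sum_{k\in N}\alpha_k=+\infty$, so $\liminf_{k\in N}(a_k+b_k)=0$. Hence there is an infinite set $N'\subseteq N$ along which

$$a_k\to0,\qquad b_k\to0,\qquad x_k\to x^*\in K,\qquad y_k\to x^*.$$

Upper semicontinuity gives $f(x^*,z)\ge0$, and so $x^*\in E$ by (2).

**Step 2: Identification of $x^*$.** Here $k$ runs through $N'$.

In case (i), $\|\hat h_k\|=1$. The points $u_k=z+(b_k+1/k)\hat h_k$ tend to $z$, so they eventually lie in $U$. They satisfy $\langle\hat h_k,y_k-u_k\rangle=-1/k<0$, so Lemma 1 forces $p(y_k)<p(u_k)$. In the limit $p(x^*)\le p(z)=0$, that is, $x^*\in S$.

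In case (ii), $\hat h_k=0$. Some index $i$ belongs to $I(y_k)$ for infinitely many $k\in N'$, and for these $k$ we have $p_i(y_k)=p(y_k)$ and $\nabla p_i(y_k)=0$. Both equalities pass to $x^*$. Since $p\ge p_i$ with equality at $x^*$, we get $p^0(x^*;d)\ge\langle\nabla p_i(x^*),d\rangle=0$ for all $d$. Thus $x^*$ is stationary.

**Step 3: Convergence of the whole sequence.** Since $x^*\in E$, (2) gives $-r_k(x^*)\le\langle\hat h_k,x^*-y_k\rangle$ for every $k$. In case (i) the right side is nonpositive by Lemma 1, because $p(x^*)=0$. In case (ii) it is bounded and vanishes outside $J$. Either way, the numbers $s_k=\alpha_k\max\{0,-r_k(x^*)\}$ are summable. Now (5) with $u=x^*$ yields

$$\limsup_{l\to\infty}\|x_l-x^*\|^2\le\|x_j-x^*\|^2+\sum_{k\ge j}(A_k+2s_k)\qquad\forall j.$$

The right side tends to $0$ as $j\to\infty$ in $N'$. □

**Remark 2** Suppose in addition that no $\nabla F_i$ vanishes on $K$. Then $\nabla p_i(x^*)=0$ forces $p_i(x^*)=0$, so the limit solves (NSEP) in case (ii) as well.

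## 4 Examples

The first example shows that (A4) cannot be replaced by its one-sided version. It modifies the rotation that is commonly used to show the need for paramonotonicity; see [4, Remark 4].

**Example 1** Let $K=\mathbb R^2$, let $R$ be the rotation through a right angle, and put

$$f(x,y)=\langle Rx,y\rangle+\psi(x)\langle y,y-x\rangle,\qquad\psi(x)=\max\{0,1-\|x\|\}.$$

Take $m=1$, $F\equiv0$ and $Q=\mathbb R$. Then (A1)–(A3) hold and $\hat h_k=0$ for all $k$.

The gradient of $f(x,\cdot)$ at $x$ is $Rx+\psi(x)x$. As $Rx\perp x$, it vanishes only at $x=0$, so $S=E=\{0\}$. Moreover,

$$f(y,0)=0,\qquad f(0,y)=\|y\|^2\qquad\forall y.$$

The first identity gives the implication in (A4) for $x\in E$, and the second gives (A5).

Run Algorithm 1 with $\|x_1\|=1$, $\delta=1$, $\delta_k=2$, $\beta_k=1/k$ and $\epsilon_k=0$. By induction,

$$\|x_k\|\ge1,\qquad g_k=Rx_k,\qquad\|x_{k+1}\|^2=(1+\alpha_k^2)\|x_k\|^2.$$

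Since $\sum_k\alpha_k^2<+\infty$, the sequences $\{x_k\}$ and $\{g_k\}$ are bounded. Every printed hypothesis of [9, Theorem 2] is therefore met, yet the iterates stay at distance at least $1$ from the only equilibrium.

**Example 2** In case (ii) the limit need not solve (NSEP). Take $K=\mathbb R$, $f\equiv0$, $F(x)=x^3$ and $Q=[1,+\infty)$, with $x_1=0$ and $g_k=0$. The hypotheses of Theorem 1 hold and $p'(0)=0$. Hence $x_k=0$ for all $k$, whereas $S=[1,+\infty)$.

## 5 Conclusion

Under (A1)–(A5), solvability and bounded subgradients, both assertions of the convergence theorem in [9] follow from a sign lemma, one telescoped inequality and a single subsequence drawn from $J$ or from its complement. Pseudomonotonicity has to be understood in both orders of the arguments, as in the original proof, because the one-sided condition does not ensure convergence to an equilibrium.
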